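\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{The stochastic Ravine method with oscillating\\
extrapolation coefficients and step-sizes: sharp tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
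We consider the stochastic Ravine accelerated gradient method for smooth convex
minimization in a Hilbert space. The convergence theorem of Attouch, Fadili and
Kungurtsev requires non-increasing step-sizes, and a Nesterov-type inequality on
the extrapolation coefficients $\alpha_k$ at every iteration. We replace both
requirements by one weaker condition, which lets the parameters oscillate, and we
determine the order of the oscillations that the method tolerates. The values and
the gradients keep their fast almost sure convergence, and the iterates converge
weakly, under a square-summability condition on the noise. For example, the rate
$o(1/k^2)$ holds as soon as the averages of $k(1-\alpha_k)$ over blocks of length
$o(\sqrt k)$ tend to some $\alpha>3$, and the step-sizes are constant up to
$o(1/\sqrt k)$. Neither $o$ can be replaced by $\mathcal O$, even on the real line
and without noise: in the first case acceleration can be lost, and in the second
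the values can be unbounded. We also treat the critical value $\alpha=3$, and for
damping of order $k^{-r}$, $0<r<1$, we obtain the almost sure rate $o(k^{-1-r})$
in place of $o(k^{-2r})$.
\end{abstract}

\noindent\textbf{Keywords} Ravine method $\cdot$ Nesterov accelerated gradient method
$\cdot$ intermittent damping $\cdot$ non-monotone step-sizes $\cdot$ stochastic errors
$\cdot$ Hessian driven damping

\noindent\textbf{Mathematics Subject Classification} 37N40 $\cdot$ 65K05 $\cdot$ 90C15
$\cdot$ 90C25

\section{Introduction}

Let $\cH$ be a real separable Hilbert space. We wish to solve
\[
(\mathcal P)\qquad \min\{f(x):\ x\in\cH\}
\]
with the Ravine method, when the gradients are noisy and the parameters vary
irregularly. The following hypotheses are in force throughout:
\begin{equation}\tag{H}\label{H}
\begin{cases}
f:\cH\to\R \text{ is convex, with an $L$-Lipschitz gradient, and }
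S:=\argmin f\neq\emptyset;\\
0<s_k\le 1/L,\quad s_{k+1}\le\kappa s_k,\quad 0\le\alpha_k\le\kappa
\quad\text{for some constant }\kappa\ge1 .
\end{cases}
\end{equation}
Starting from $w_0=y_1$, the stochastic Ravine algorithm computes, for $k\ge1$,
\begin{equation}\tag{SRAG}\label{SRAG}
\begin{cases}
w_k=y_k-s_k(\nabla f(y_k)+e_k),\\
y_{k+1}=w_k+\alpha_{k+1}(w_k-w_{k-1}).
\end{cases}
\end{equation}
Three sequences govern its behaviour.
\begin{enumerate}[a)]
\item The step-sizes $s_k$ are deterministic. They need not be monotone.
\item The extrapolation coefficients $\alpha_k$ are deterministic, and $1-\alpha_k$
acts as a viscous damping. They enter the analysis through the numbers
\begin{equation}\tag{$K_0$}\label{K0}
t_k:=1+\sum_{i\ge k}\ \prod_{j=k}^{i}\alpha_j<+\infty .
\end{equation}
\item The errors $e_k$ are random. For a filtration $(\cF_k)$, the point $y_1$ is
$\cF_1$-measurable and square integrable, $e_k$ is $\cF_{k+1}$-measurable, and almost
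surely (a.s.) $\sigma_k^2:=\E[\norm{e_k}^2\mid\cF_k]<+\infty$ and
$\E[e_k\mid\cF_k]=0$.
\end{enumerate}

\subsection{Historical aspects}

The method goes back to Gelfand and Tsetlin \cite{GT}. Its points $w_k$ are the
iterates of Nesterov's method \cite{N83}, a link studied by Attouch and Fadili
\cite{AF}. For $\alpha_k=1-\alpha/k$ with $\alpha>3$, the iterates converge weakly
\cite{CD,ACPR}, the values converge at the rate $o(1/k^2)$ \cite{AP}, and
$\sum k^2\norm{\nabla f(y_k)}^2<+\infty$ \cite{SDJS,AF}. The theory for general
coefficients, due to Attouch and Cabot \cite{AC}, rests on the conditions
\begin{align}
t_{k+1}^2-t_k^2&\le t_{k+1}&&\text{for all }k,\tag{$K_1$}\label{K1}\\
t_{k+1}^2-t_k^2&\le m\,t_{k+1}&&\text{for all $k$ and some }m<1.
\tag{$K_1^+$}\label{K1+}
\end{align}
Convergence of the iterates under \eqref{K1}, which includes $\alpha=3$, was proved by
Jang and Ryu \cite{JR} and by Bo\c t, Fadili and Nguyen \cite{BFN}. For the associated
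flow it can fail when $\alpha<3$ \cite{Mor}. Scheinberg, Goldfarb and Bai \cite{SGB}
allow the step-size to increase, by recomputing the coefficients so that a version of
\eqref{K1} weighted by the step-sizes still holds at each iteration.

These conditions are sensitive to oscillations. Take $\alpha_k=1$ for odd $k$ and
$\alpha_k=1-2\alpha/k$ for large even $k$. The mean damping is still $\alpha/k$, but
\eqref{K1} fails at every large even index, however large $\alpha$ is.

\subsection{Inertial stochastic gradient algorithms}

Deterministic errors were added to the above theory in \cite{ACCR}. Our starting point
is the stochastic result of Attouch, Fadili and Kungurtsev
\cite[Theorems 4.2 and 4.3]{AFK}. They assume $\alpha_k\in[0,1]$, \eqref{K0},
\eqref{K1+}, $\sum t_{k+1}/t_k^2=+\infty$, non-increasing step-sizes, and
$\sum s_kt_k\sigma_k<+\infty$ a.s. They conclude that, a.s.,
\[
f(y_k)-\min f=o\Big(\frac1{s_kt_k^2}\Big),\qquad
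\sum_k s_kt_{k+1}(f(y_k)-\min f)<+\infty .
\]
They also obtain weak convergence of $(y_k)$ if $\inf s_k>0$, and
$\sum t_{k+1}^2\norm{\nabla f(y_k)}^2<+\infty$ if $s_k$ is constant.

Salzo \cite{Salzo} has since proved almost sure weak convergence for stochastic FISTA,
including the critical case and noise of bounded variance. His hypotheses still include
\eqref{K1} and non-increasing step-sizes. Related results are given in \cite{CFK} for
explicit Hessian driven damping, and in \cite{MFAO} for continuous time with
square-integrable noise.

\subsection{Contributions}

Theorem~\ref{thm:main} shows that the sequence $s_{k-1}t_k^2$ need not have small
increments. It suffices that it be within a factor $1+o(t_k^{-1/2})$ of a sequence that
does. This one condition replaces \eqref{K1+}, the monotonicity of $s_k$, and the bound
$\alpha_k\le1$. In the critical case, square-summable relative deviations are allowed.

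The order $t_k^{-1/2}$ is exact. For \emph{every} coefficient sequence covered by
\cite[Theorem 4.2]{AFK} with $t_k\to+\infty$, relative oscillations of the step-size of
order $t_k^{-1/2}$ can make the method diverge (Theorem~\ref{thm:steps}). The tolerance
is also sharp for constant step-sizes and coefficients in $[0,1]$
(Theorem~\ref{thm:coef}). To our knowledge, both the tolerance and its optimality are
new even without noise.

Theorem~\ref{thm:main} contains \cite[Theorems 4.2 and 4.3]{AFK}, and improves them for
regular parameters too. The $\ell^1$ condition on the noise becomes an $\ell^2$
condition, $\inf s_k>0$ becomes the necessary condition $\sum s_kt_{k+1}=+\infty$, and
the gradient estimate holds for variable step-sizes. For convergence of the iterates
under \eqref{K1}, this part is close to \cite{Salzo}. Corollary~\ref{cor:slow} further
gives the rate of the deterministic theory \cite{AC,ACCR} under a weighted $\ell^2$
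condition.

\subsection{A model result}

Let $\alpha_k\in[0,1]$. Suppose that for some increasing sequence of integers $(k_n)$,
\begin{equation}\label{eq:blocks}
k_{n+1}-k_n=o(\sqrt{k_n}),\qquad
\frac1{k_{n+1}-k_n}\sum_{k_n\le k<k_{n+1}}k(1-\alpha_k)\longrightarrow\alpha>3 .
\end{equation}
Let $s_k=s+o(1/\sqrt k)$ with $s>0$, and let $\sum k^2\sigma_k^2<+\infty$ a.s. By
Corollary~\ref{cor:blocks}, almost surely
\[
f(y_k)-\min f=o\Big(\frac1{k^2}\Big),\qquad
\sum_k k^2\norm{\nabla f(y_k)}^2<+\infty,
\]
and $(y_k)$ converges weakly to a minimizer. With blocks of length
$\mathcal O(\sqrt k)$, the rate $\mathcal O(k^{-1-\delta})$ can fail for any prescribed
$\delta>0$. With $s_k=s+\mathcal O(1/\sqrt k)$, the values can grow linearly along a
subsequence, even for $\alpha_k=(1-\alpha/k)_+$.

\subsection{Contents}

Section~\ref{sec:var} collects the algebraic identities we need, and
Section~\ref{sec:dyn} explains informally where the square root comes from. The main
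theorem is proved in Section~\ref{sec:main} and specialized in Section~\ref{sec:cases}.
The counterexamples are in Section~\ref{sec:sharp}. Two classical lemmas are recalled in
the appendix.

\section{The Ravine method in Nesterov's variables}\label{sec:var}

Put $x_0=x_1=y_1$, $x_{k+1}=w_k$, and
\[
g_k=\nabla f(y_k),\quad F_k=f(y_k)-\min f,\quad v_k=x_k-x_{k-1},\quad
u_k=\alpha_kv_k,\quad z_k=x_{k-1}+t_kv_k .
\]
Then $y_k=x_k+u_k$. From $t_k=1+\alpha_kt_{k+1}$ we get the usual relations
\begin{gather}
z_k=x_k+t_{k+1}u_k,\qquad v_{k+1}=u_k-s_k(g_k+e_k),\qquad
z_{k+1}=z_k-s_kt_{k+1}(g_k+e_k),\label{eq:rec}\\
x_{k+1}=\Big(1-\frac1{t_{k+1}}\Big)x_k+\frac{z_{k+1}}{t_{k+1}},\qquad
y_k=\Big(1-\frac1{t_{k+1}}\Big)x_k+\frac{z_k}{t_{k+1}} .\label{eq:avg}
\end{gather}
The number $\alpha_j\cdots\alpha_nt_{n+1}$ is a tail of the series defining $t_j$.
Hence, for every $j$,
\begin{equation}\label{eq:forget}
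\prod_{k=j}^n\Big(1-\frac1{t_k}\Big)=\frac{\alpha_j\cdots\alpha_nt_{n+1}}{t_j}
\xrightarrow[n\to\infty]{}0,\qquad\text{and so}\qquad\sum_k\frac1{t_k}=+\infty .
\end{equation}

If $\bar t_k$ corresponds to other coefficients $\bar\alpha_k$, a termwise comparison in
\eqref{K0} gives
\begin{equation}\label{eq:compare}
\sup_{i\ge k}\Big|\sum_{j=k}^i\log\frac{\alpha_j}{\bar\alpha_j}\Big|\le\eta
\quad\Longrightarrow\quad \exp(-\eta)\,\bar t_k\le t_k\le\exp(\eta)\,\bar t_k .
\end{equation}
Finally, suppose that $k^r(1-\bar\alpha_k)\to\alpha$. Then
\begin{equation}\label{eq:tbar}
\begin{aligned}
&\bar t_k\sim\frac k{\alpha-1},&&\bar t_{k+1}-\bar t_k\to\frac1{\alpha-1}
&&\text{if } r=1,\ \alpha>1,\\
&\bar t_k\sim\frac{k^r}\alpha,&&\bar t_{k+1}-\bar t_k\to0
&&\text{if } 0<r<1,\ \alpha>0 .
\end{aligned}
\end{equation}
The equivalents are known for $\bar\alpha_k=1-\alpha/k^r$, see \cite{AC} or
\cite[Section 5]{AFK}. They extend to our case because $\bar t_k$ is non-decreasing in
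each coefficient. The limits follow from
$\bar t_{k+1}-\bar t_k=(1-\bar\alpha_k)\bar t_{k+1}-1$.

\section{Oscillating parameters from a dynamic perspective}\label{sec:dyn}

This section is heuristic and is not used in the proofs. The high resolution equation of
the method \cite{SDJS,AF} has two damping terms, a viscous one
$\frac\alpha\tau\dot y$ and a Hessian driven one $\sqrt s\,\nabla^2f(y)\dot y$. For
$\alpha>3$ they dissipate the Lyapunov function at rates of order
\[
\tau\norm{\dot y}^2\qquad\text{and}\qquad\tau^2\norm{\nabla f(y)}^2 .
\]
Now multiply the force $\nabla f(y)$ by $1+\eps(\tau)$. If this factor is put into the
Lyapunov function, the derivative of $\eps$ appears, and this leads to conditions on
increments such as \eqref{K1+}. If it is left out, the main new term is
$\eps\tau^2\dotp{\nabla f(y)}{\dot y}$. The two dissipations together absorb this term
when $|\eps|\ll\tau^{-1/2}$, with no regularity of $\eps$.

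Conversely, an oscillation with a period of $N$ iterations loses a fraction of order
$N/k+1/N$ of its energy in each period. This fraction is smallest, of order $k^{-1/2}$,
for $N\approx\sqrt k$. Our counterexamples work at this frequency. They use two classical
mechanisms: parametric pumping, as on a swing, and damping that acts only when the
velocity vanishes. For intermittent damping in differential equations, see \cite{PS,HJ}.

\section{Convergence properties of the stochastic Ravine method}\label{sec:main}

\subsection{Weights and the energy estimate}

\begin{definition}
A deterministic sequence $(A_k)$ is a \emph{weight} if
\[
A_k\ge t_k^2,\qquad a_k:=A_k-\alpha_k^2A_{k+1}\ge2t_k-1\quad\text{for all }k,
\qquad \sum_k\frac{t_k}{A_k}=+\infty .
\]
\end{definition}

By \eqref{eq:forget}, $A_k=t_k^2$ is always a weight, with $a_k=2t_k-1$. This is the main
case; another weight is used only in Corollary~\ref{cor:slow}. For any weight,
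\begin{equation}\label{eq:u}
a_k\ge t_k,\qquad A_{k+1}\norm{u_k}^2\le A_k\norm{v_k}^2,\qquad
t_{k+1}\norm{u_k}^2=\alpha_k(t_k-1)\norm{v_k}^2\le\kappa a_k\norm{v_k}^2 .
\end{equation}

Given a weight, a deterministic real sequence $(\eps_k)$ and $x^\star\in S$, set for
$k\ge2$
\begin{gather}
B_k=(1+\eps_k)\,s_{k-1}A_k,\label{eq:B}\\
\Phi_k=F_{k-1}-\frac{s_{k-1}}2\norm{g_{k-1}}^2+s_{k-1}\norm{e_{k-1}}^2,\notag\\
V_k=B_k\Phi_k+\frac12\norm{z_k-x^\star}^2+\frac12(A_k-t_k^2)\norm{v_k}^2 .\notag
\end{gather}
The gradient correction in $\Phi_k$ is borrowed from the analysis of the optimized
gradient method \cite{KF,PPR}. What matters here is that $B_k$ may differ from
$s_{k-1}A_k$. By the descent lemma and by definition,
\begin{equation}\label{eq:Phi}
0\le f(w_k)-\min f\le\Phi_{k+1},\qquad F_k\le\Phi_{k+1}+\frac{s_k}2\norm{g_k}^2 .
\end{equation}

\begin{lemma}\label{lem:energy}
Let $k\ge2$ satisfy $|\eps_{k+1}|\le\frac1{12\kappa}$ and $B_{k+1}\ge s_kt_{k+1}$. Then
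\[
V_{k+1}+R_k\le V_k+4\kappa\,\eps_{k+1}^2A_{k+1}\norm{u_k}^2
+2s_k^2A_{k+1}\norm{e_k}^2-\xi_k,
\]
where
\begin{align*}
R_k&=\frac{s_k^2A_{k+1}}{8\kappa}\norm{g_k}^2+\frac{s_kt_{k+1}}{4L}\norm{g_k}^2
+(B_k-B_{k+1}+s_kt_{k+1})\Phi_k+\frac{a_k-2t_k+1}2\norm{v_k}^2,\\
\xi_k&=s_k\dotp{e_k}{\,t_{k+1}(x_k-x^\star)+A_{k+1}(u_k-s_kg_k)} .
\end{align*}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:coco} to $y_{k-1}$ and $y_k$. Since $1/L\ge s_{k-1}$ and
$y_{k-1}-y_k=s_{k-1}(g_{k-1}+e_{k-1})-u_k$, we get
\[
F_{k-1}\ge F_k-\dotp{g_k}{u_k}+s_{k-1}\dotp{g_k}{e_{k-1}}
+\frac{s_{k-1}}2\big(\norm{g_k}^2+\norm{g_{k-1}}^2\big).
\]
Now $\dotp{g_k}{e_{k-1}}\ge-\frac14\norm{g_k}^2-\norm{e_{k-1}}^2$ and
$s_{k-1}\ge s_k/\kappa$. Hence
\begin{equation}\label{eq:I1}
F_k-\dotp{g_k}{u_k}\le\Phi_k-\frac{s_k}{4\kappa}\norm{g_k}^2 .
\end{equation}
The same lemma, applied to $x^\star$ and $y_k$, gives
\begin{equation}\label{eq:I2}
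F_k-\dotp{g_k}{y_k-x^\star}\le-\frac1{2L}\norm{g_k}^2
\le-\Big(\frac{s_k}{4\kappa}+\frac1{4L}\Big)\norm{g_k}^2 .
\end{equation}

Write $s,g,e,u$ for $s_k,g_k,e_k,u_k$, and $t,A,\eps$ for
$t_{k+1},A_{k+1},\eps_{k+1}$. Put $\tilde A=(1+\eps)A$, so that $B_{k+1}=s\tilde A$ and
$\tilde A\ge t$. Let
\[
P:=t(z_k-x^\star)+(A-t^2)u=t(x_k-x^\star)+Au=t(y_k-x^\star)+(\tilde A-t)u-\eps Au .
\]
Expanding the squares in $V_{k+1}$ with \eqref{eq:rec} yields
\begin{multline}\label{eq:expand}
V_{k+1}=\frac12\norm{z_k-x^\star}^2+\frac{A-t^2}2\norm u^2
+s\big(\tilde AF_k-\dotp gP\big)\\
-\frac\eps2s^2A\norm g^2+s^2\Big(\tilde A+\frac A2\Big)\norm e^2-\xi_k .
\end{multline}
Adding $\tilde A-t$ times \eqref{eq:I1} to $t$ times \eqref{eq:I2}, we obtain
\[
\tilde AF_k-\dotp gP\le(\tilde A-t)\Phi_k
-\Big(\frac{s\tilde A}{4\kappa}+\frac t{4L}\Big)\norm g^2+\eps A\dotp gu .
\]
Insert this in \eqref{eq:expand}, and use
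\[
s\eps\dotp gu\le\frac{s^2}{16\kappa}\norm g^2+4\kappa\eps^2\norm u^2,\qquad
\frac{1+\eps}{4\kappa}+\frac\eps2\ge\frac3{16\kappa},\qquad \tilde A+\frac A2\le2A .
\]
The claim follows, because $(A_k-t_k^2)-\alpha_k^2(A-t^2)=a_k-2t_k+1$.
\end{proof}

\subsection{Convergence of the values, the gradients and the iterates}

We replace \eqref{K1} and \eqref{K1+} by the existence of a sequence $(\eps_k)$ such that
$B_k$, defined by \eqref{eq:B}, satisfies one of the following:
\begin{align}
&B_{k+1}-B_k\le s_kt_{k+1}\ \text{ for large }k,
&&\textstyle\sum_k\eps_k^2<+\infty;\tag{$\widetilde K_1$}\label{KK1}\\
&B_{k+1}-B_k\le m\,s_kt_{k+1}\ \text{ for large $k$, with }0\le m<1,
&&\eps_k^2=o(t_k/A_k).\tag{$\widetilde K_1^+$}\label{KK1+}
\end{align}
For $A_k=t_k^2$, the last requirement reads $\eps_k=o(t_k^{-1/2})$.

\begin{theorem}\label{thm:main}
Assume \eqref{H} and \eqref{K0}. Let $(A_k)$ be a weight for which \eqref{KK1} or
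\eqref{KK1+} holds, and suppose that
\begin{equation}\tag{$\widetilde K_2$}\label{KK2}
\sum_k s_k^2A_{k+1}\sigma_k^2<+\infty\quad\text{a.s.}
\end{equation}
Then the sequences generated by \eqref{SRAG} have the following properties.
\begin{enumerate}[(i)]
\item Almost surely, $f(y_k)-\min f$ and $f(w_k)-\min f$ are
$\mathcal O\big(1/(s_kA_{k+1})\big)$, and
\[
\norm{w_k-w_{k-1}}^2=\mathcal O(1/A_{k+1}),\qquad
\sum_k s_k^2A_{k+1}\norm{\nabla f(y_k)}^2<+\infty .
\]
\item Under \eqref{KK1+}, each $\mathcal O$ in (i) becomes $o$, and almost surely
\[
\sum_k s_kt_{k+1}(f(y_k)-\min f)<+\infty,\qquad
\sum_k t_{k+1}\norm{w_k-w_{k-1}}^2<+\infty .
\]
If, in addition, the sum in \eqref{KK2} has finite expectation, then
$\E[f(y_k)-\min f]=o\big(1/(s_kA_{k+1})\big)$.
\item If $\sum_k s_kt_{k+1}=+\infty$, then $(y_k)$ and $(w_k)$ converge weakly, almost
surely, to the same $S$-valued random variable.
\end{enumerate}
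\end{theorem}

\begin{remark}
Under the hypotheses of \cite[Theorem 4.2 or 4.3]{AFK}, we have
$t_k/2\le t_{k+1}\le2t_k$. Thus \eqref{KK1+} and \eqref{KK2} hold with $A_k=t_k^2$ and
$\eps_k=0$, and both theorems are recovered. The hypothesis in (iii) cannot be dropped.
Indeed, if $\norm{\nabla f}\le1$ and $e_k=0$, then \eqref{eq:rec} and \eqref{eq:avg} give
$\norm{y_k-y_1}\le\sum_i s_it_{i+1}$, however far $y_1$ is from $S$.
\end{remark}

\begin{proof}
Fix $x^\star\in S$. We first reduce both cases to one inequality. In each of them
$\eps_k\to0$.

Under \eqref{KK1}, replace $B_k$ by $\max(B_k,s_{k-1}t_k)$. This preserves the bound on
the increments, and does not increase $|\eps_k|$ since $t_k\le A_k$.
Lemma~\ref{lem:energy} then applies for large $k$. Put $\rho_k=4\kappa\eps_{k+1}^2$.

Under \eqref{KK1+}, choose any $\lambda>1$ with $\lambda m<1$, and form $V_k,R_k,\xi_k$
from the weight $\lambda A_k$ and from $\lambda B_k$. The sequence $\eps_k$ is unchanged,
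and Lemma~\ref{lem:energy} applies for large $k$. The last term of $R_k$ is at least
$\frac{\lambda-1}2a_k\norm{v_k}^2$. By \eqref{eq:u}, the term
$4\kappa\eps_{k+1}^2\lambda A_{k+1}\norm{u_k}^2$ is at most $a_k\norm{v_k}^2$ times a
deterministic null sequence. It is therefore at most $R_k/2$ for large $k$. Put
$\rho_k=0$, and in the proof of (i) write $A_k,B_k$ for $\lambda A_k,\lambda B_k$.

In both cases $\sum\rho_k<+\infty$, and there is a deterministic $k_0\ge2$ such that, for
$k\ge k_0$, all the terms of $V_k$ and $R_k$ are non-negative and
\begin{equation}\label{eq:basic}
V_{k+1}+\tfrac12R_k\le V_k+\rho_kA_k\norm{v_k}^2+2s_k^2A_{k+1}\norm{e_k}^2-\xi_k .
\end{equation}

\smallskip\noindent(i) By \eqref{KK2} and Lemma~\ref{lem:mart}, almost surely
\begin{equation}\label{eq:noise}
\sum_k s_k^2A_{k+1}\norm{e_k}^2<+\infty\qquad\text{and}\qquad
\sum_k s_kt_{k+1}e_k\ \text{ converges}.
\end{equation}
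Consider the non-decreasing sequence
\[
U_n=1+\norm{x_{k_0-1}-x^\star}^2
+\max_{k_0\le j\le n}\Big(V_j+\frac12\sum_{k_0\le k<j}R_k\Big).
\]
Let $k_0\le k\le n$. Then $\norm{z_k-x^\star}^2\le2U_n$, and by \eqref{eq:avg} the same
bound holds for $x_{k-1}$ and $x_k$. Hence
\begin{equation}\label{eq:vel}
A_k\norm{v_k}^2=\norm{z_k-x_{k-1}}^2+(A_k-t_k^2)\norm{v_k}^2\le10U_n .
\end{equation}
If $k<n$, we also have $s_k^2A_{k+1}\norm{g_k}^2\le16\kappa U_n$. The $\xi_k$ are
martingale differences, and these bounds together with \eqref{eq:u} give
\begin{equation}\label{eq:Q}
\sum_{k_0\le k<n}\E[\xi_k^2\mid\cF_k]\le84\kappa\,U_n\sum_k s_k^2A_{k+1}\sigma_k^2 .
\end{equation}
By Lemma~\ref{lem:mart}, there is an a.s.\ finite random constant $C$ such that, for all
$n$,
\[
\Big|\sum_{k_0\le k<n}\xi_k\Big|\le C+\frac{U_n}4 .
\]
The sum $\sum_{k_0\le k<n}\rho_kA_k\norm{v_k}^2$ obeys a bound of the same form, by
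\eqref{eq:vel} and because the tails of $\sum\rho_k$ tend to zero. Summing
\eqref{eq:basic} now gives $U_n\le C'+U_n/2$. Thus $(U_n)$ is a.s.\ bounded, and so are
$(z_k)$, $(x_k)$ and $(y_k)$.

By \eqref{eq:Q} and Lemma~\ref{lem:mart}, $\sum\xi_k$ then converges. So each of the last
three terms in \eqref{eq:basic} is the general term of a convergent series. Consequently,
\begin{equation}\label{eq:conv}
\sum_kR_k<+\infty\quad\text{and}\quad(V_k)\text{ converges, almost surely}.
\end{equation}
Since $B_{k+1}\sim s_kA_{k+1}$, claim (i) follows from \eqref{eq:conv}, \eqref{eq:vel}
and \eqref{eq:Phi}.

\smallskip\noindent(ii) Return to the original $A_k,B_k$, and put
$H_k=B_k\Phi_k+\frac12A_k\norm{v_k}^2$. The energy associated with $\lambda$ is
\[
\lambda H_k+\frac12\norm{z_k-x^\star}^2-\frac12t_k^2\norm{v_k}^2 .
\]
Using \eqref{eq:conv} for two values of $\lambda$, in the spirit of \cite{ACPR,AP}, we see
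that $(H_k)$ converges a.s.

The coefficient of $\Phi_k$ in $R_k$ is $\lambda(B_k-B_{k+1})+s_kt_{k+1}$. It is at least
$(1-\lambda m)s_kt_{k+1}$, and at least $(B_k-B_{k+1})_+$. So, for a deterministic
constant $C$,
\begin{equation}\label{eq:R}
s_kt_{k+1}\Phi_k+(B_k-B_{k+1})_+\Phi_k+a_k\norm{v_k}^2\le CR_k .
\end{equation}
By \eqref{eq:I1} and Young's inequality, $s_kF_k\le s_k\Phi_k+\kappa\norm{u_k}^2$. With
\eqref{eq:u} and \eqref{eq:R}, this proves the two summability claims. Next,
\[
H_k\le B_{k+1}\Phi_k+\tfrac12A_{k+1}\norm{u_k}^2+(B_k-B_{k+1})_+\Phi_k
+\tfrac12a_k\norm{v_k}^2 .
\]
Multiply by $t_{k+1}/A_{k+1}\le1$, and use $B_{k+1}\le2s_kA_{k+1}$, \eqref{eq:u} and
\eqref{eq:R}. This gives
\begin{equation}\label{eq:HR}
\frac{t_{k+1}}{A_{k+1}}H_k\le C'R_k
\end{equation}
with $C'$ deterministic. Since $\sum t_k/A_k=+\infty$, the limit of $H_k$ is zero. With
\eqref{eq:Phi}, this yields the $o$ estimates.

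If the sum in \eqref{KK2} has finite expectation, the iterates are square integrable and
$\E\xi_k=0$. Taking expectations in \eqref{eq:basic}, where $\rho_k=0$, shows that
$\E V_k$ converges and $\sum\E R_k<+\infty$, for each admissible $\lambda$. Hence $\E H_k$
converges, to zero by \eqref{eq:HR}. We conclude again by \eqref{eq:Phi}.

\smallskip\noindent(iii) We work on an event of probability one, and first show that
$F_k\to0$. This is not given by (i), since $s_kA_{k+1}$ need not tend to infinity.

Put $c_k=s_kt_{k+1}$. By \eqref{eq:conv}, $\sum c_k\norm{g_k}^2<+\infty$. Fix $\delta>0$
and let $I=\{k:\norm{g_k}\le\delta\}$. This set is infinite, and
$\sum_{k\notin I}c_k\norm{g_k}<+\infty$. For consecutive elements $i<j$ of $I$,
\eqref{eq:rec} and \eqref{eq:noise} therefore give
\[
\eta_i:=\max_{i<l\le j}\norm{z_l-z_{i+1}}\to0,\qquad
\norm{x_{i+1}-y_i}=s_i\norm{g_i+e_i}\to0\qquad(i\to+\infty),
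\]
where the second limit also uses (i). Define $\hat x_{i+1}=x_{i+1}$ and
$\hat x_{l+1}=(1-1/t_{l+1})\hat x_l+z_{i+1}/t_{l+1}$. By \eqref{eq:avg} and induction,
$\norm{x_l-\hat x_l}\le\eta_i$ and $\norm{y_l-\hat x_{l+1}}\le\eta_i$ for $i<l\le j$. The
points $\hat x_l$ move monotonically along the segment from $x_{i+1}$ to $z_{i+1}$, so
$\hat x_{l+1}\in[x_{i+1},\hat x_{j+1}]$. Hence
\[
\dist\big(y_l,[y_i,y_j]\big)\le2\eta_i+\norm{x_{i+1}-y_i}\qquad(i<l\le j).
\]
On $[y_i,y_j]$, convexity gives
$f-\min f\le\max(F_i,F_j)\le\delta\sup_k\norm{y_k-x^\star}$. As $f$ is Lipschitz on
bounded sets and $\delta$ is arbitrary, $F_k\to0$. Since $x_{k+1}-y_k\to0$ and $f$ is
weakly lower semicontinuous, every weak cluster point of $(x_k)$ lies in $S$.

For uniqueness of the cluster point we subtract two energies, as in \cite{JR,BFN,Salzo},
and use separability as in \cite{CP}. Almost surely, \eqref{eq:conv} holds for all
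$x^\star$ in a countable dense subset of $S$. For $p,q$ in this subset, the two energies
differ by $\dotp{z_k}{q-p}$ plus a constant, so $\dotp{z_k}{q-p}$ converges. Since $(z_k)$
is bounded, this extends to all $p,q\in S$. Call the limit $\ell$. By \eqref{eq:avg},
\[
|\dotp{x_n}{q-p}-\ell|\le|\dotp{x_{j-1}}{q-p}-\ell|\prod_{k=j}^n\Big(1-\frac1{t_k}\Big)
+\sup_{k\ge j}|\dotp{z_k}{q-p}-\ell| ,
\]
so $\dotp{x_n}{q-p}\to\ell$ by \eqref{eq:forget}. If $p$ and $q$ are weak cluster points,
then $\dotp p{q-p}=\dotp q{q-p}$, that is, $p=q$. Thus $(x_k)$ and $(y_k)$ have a common
weak limit in $S$, which is measurable because $\cH$ is separable.
\end{proof}

\section{Application to particular parameter choices}\label{sec:cases}

\subsection{Case 1: damping $\alpha/k$ on average, $\alpha>3$}

\begin{corollary}\label{cor:blocks}
Assume \eqref{H}, and let $\alpha_k\in[0,1]$ satisfy \eqref{eq:blocks}. Let
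$s_k=\bar s_k(1+o(k^{-1/2}))$ with $(\bar s_k)$ non-increasing, and let
$\sum k^2s_k^2\sigma_k^2<+\infty$ a.s. Then, almost surely,
\[
f(y_k)-\min f=o\Big(\frac1{s_kk^2}\Big),\quad
\sum_kks_k(f(y_k)-\min f)<+\infty,\quad
\sum_kk^2s_k^2\norm{\nabla f(y_k)}^2<+\infty .
\]
If $\sum ks_k=+\infty$, then $(y_k)$ converges weakly a.s.\ to an $S$-valued random
variable.
\end{corollary}

\begin{proof}
Over the block $[k_n,k_{n+1}[$, the sum of the non-negative numbers $1-\alpha_k$ is
equivalent to $\alpha(k_{n+1}-k_n)/k_n=o(k_n^{-1/2})$. The same is therefore true of the
sum of $-\log\alpha_k$. Let $\bar\alpha_k$ be the geometric mean of the coefficients in
the block containing $k$. Then $k(1-\bar\alpha_k)\to\alpha$. For large $n$, the sum of
$\log(\alpha_j/\bar\alpha_j)$ vanishes over a whole block, and is $o(k_n^{-1/2})$ over any
part of it. By \eqref{eq:compare} and \eqref{eq:tbar}, \eqref{K0} holds and
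\[
t_k=\bar t_k(1+o(k^{-1/2}))\sim\frac k{\alpha-1},\qquad
\bar t_{k+1}^{\,2}-\bar t_k^{\,2}\sim\frac2{\alpha-1}\,t_{k+1}.
\]
So \eqref{KK1+} holds with $A_k=t_k^2$, $B_k=\bar s_{k-1}\bar t_k^{\,2}$ and any
$m\in\,]\frac2{\alpha-1},1[$. Apply Theorem~\ref{thm:main}.
\end{proof}

Besides the alternating example of the introduction, \eqref{eq:blocks} covers the
following choices.
\begin{itemize}
\item \emph{Sparse damping.} Fix $1<\beta<2$. Let $\alpha_k=(1-\alpha\beta/n)_+$ if
$k=\lceil n^\beta\rceil$, and $\alpha_k=1$ otherwise. Only about $k^{1/\beta}$ of the
first $k$ iterations are damped.
\item \emph{Random damping.} Let $\alpha_k=(1-\zeta_k/k)_+$, where the $\zeta_k\ge0$ are
independent, uniformly bounded, and of mean $\alpha>3$. By Hoeffding's inequality and the
Borel--Cantelli lemma, almost every realization satisfies \eqref{eq:blocks} with
$k_{n+1}-k_n=\lceil\sqrt n\rceil$.
\end{itemize}

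\subsection{Case 2: perturbations of the critical choice $\alpha=3$}

\begin{corollary}\label{cor:crit}
Assume \eqref{H} and \eqref{K0}. Suppose that $(2t_k/k-1)$ and $(s_k-s)$ are square
summable for some $s>0$, and that $\sum k^2\sigma_k^2<+\infty$ a.s. Then, almost surely,
$f(y_k)-\min f=\mathcal O(1/k^2)$, $\sum k^2\norm{\nabla f(y_k)}^2<+\infty$, and $(y_k)$
converges weakly to a minimizer.
\end{corollary}

\begin{proof}
Write $s_{k-1}t_k=\frac{sk}2(1+\theta_k)$ with $(\theta_k)\in\ell^2$. Take $A_k=t_k^2$ and
\[
B_k=\sum_{i=2}^ks_{i-1}t_i=\frac{sk^2}4\Big(1+\mathcal O\Big(\frac1k
+\frac1k\sum_{i=2}^k|\theta_i|\Big)\Big).
\]
The error term is square summable by Hardy's inequality. So is
$4s_{k-1}t_k^2/(sk^2)-1$. Hence \eqref{KK1} holds, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Case 3: stronger damping}

When $t_k=o(k)$, a larger weight can improve both the rate and the tolerance on the
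coefficients. Put $T_k=t_1+\dots+t_k$.

\begin{corollary}\label{cor:slow}
Assume \eqref{H} and \eqref{K0}, with $\alpha_k\in[0,1]$ and $(s_k)$ non-increasing.
Suppose that there are $b_k\ge0$ and $m\in[0,1[$ such that
\begin{equation}\label{eq:b}
b_{k+1}-b_k\le m\,t_{k+1}\ \text{ for large }k,\qquad(t_k^2-b_k)^2=o(t_kT_k).
\end{equation}
If $\sum s_k^2T_{k+1}\sigma_k^2<+\infty$ a.s., then all three claims of
Theorem~\ref{thm:main} hold with $T_k$ in place of $A_k$. In particular,
$f(y_k)-\min f=o\big(1/(s_kT_{k+1})\big)$ a.s.
\end{corollary}

\begin{proof}
Choose $\eta>0$ with $m':=(1+\eta)m+\eta<1$, and set
\[
A_k=(1+\eta)t_k^2+\eta T_k,\qquad B_k=s_{k-1}\big((1+\eta)b_k+\eta T_k\big).
\]
By \eqref{eq:b}, $b_k$ and $t_k^2$ are $\mathcal O(T_k)$. So $A_k\asymp T_k$, and
$\sum t_k/A_k=+\infty$ by the Abel--Dini theorem. Since $\alpha_k\le1$, we have
$a_k\ge(1+\eta)(2t_k-1)-\eta\alpha_k^2t_{k+1}\ge2t_k-1$. Thus $(A_k)$ is a weight. Finally,
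$B_{k+1}-B_k\le m's_kt_{k+1}$ for large $k$, and $\eps_k=(1+\eta)(b_k-t_k^2)/A_k$
satisfies $\eps_k^2=o(t_k/A_k)$. This is \eqref{KK1+}.
\end{proof}

Condition \eqref{eq:b} holds in each of the following situations.
\begin{enumerate}[a)]
\item Condition \eqref{K1+} holds. Take $b_k=t_k^2$.
\item $t_k^3=o(T_k)$, for instance $t_k=o(k^{1/3})$. Take $b_k=0$. Nothing is then
required of the increments of $t_k$.
\item $t_k\asymp k^r$ and $t_k=\bar t_k+o(\sqrt k)$, where $\bar t_k$ corresponds to
$\bar\alpha_k=1-\alpha/k^r$ with $0<r<1$. Take $b_k=\bar t_k^{\,2}$ and use
\eqref{eq:tbar}.
\end{enumerate}
For comparison, take $\alpha_k=1-\alpha/k^r$, a constant step-size and
$\sigma_k=k^{-\beta}$. Then \cite[Theorem 4.2]{AFK} gives the rate $o(k^{-2r})$ for
$\beta>1+r$, whereas Corollary~\ref{cor:slow} gives $o(k^{-1-r})$ for $\beta>1+r/2$.

\section{Optimality of the assumptions}\label{sec:sharp}

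In the first two subsections, $\cH=\R$ and $e_k=0$.

\subsection{Oscillating step-sizes}

\begin{theorem}\label{thm:steps}
Let $(\alpha_k)\subset[0,1]$ be any sequence satisfying \eqref{K0} and \eqref{K1}, with
$t_k\to+\infty$, and let $0<s<1/L$. Let $f$ be the Huber function, given by $f(0)=0$ and
$f'(y)=\max(-1,\min(1,Ly))$. There are a starting point and step-sizes satisfying
\eqref{H} such that
\[
s_k=s\big(1+\mathcal O(t_k^{-1/2})\big)\qquad\text{and}\qquad
\limsup_k\frac{f(y_k)}{t_k}>0 .
\]
\end{theorem}

If the coefficients satisfy \eqref{K1+}, then $A_k=t_k^2$ and $B_k=st_k^2$ satisfy
\eqref{KK1+} with $\mathcal O$ in place of $o$. So this weakening of \eqref{KK1+} does not
even ensure bounded values.

\begin{proof}
We prescribe an orbit made of nearly parabolic arches, and then solve for the step-sizes.
By \eqref{K1} and $t_k=1+\alpha_kt_{k+1}$,
\begin{equation}\label{eq:slowvar}
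|t_{k+1}-t_k|\le1,\qquad0\le1-\alpha_k\le2/t_{k+1}.
\end{equation}
Let $k_0$ be large, and put $N_n=\lfloor\sqrt{t_{k_n}}\rfloor$ and $k_{n+1}=k_n+N_n$. All
the $N_n$ are then large, $|N_{n+1}-N_n|\le1$, and $t_k\asymp N_n^2$ on
$[k_n,k_{n+1}]$. Below, the constants in $\mathcal O$ depend only on $s$ and $L$.

Put $h=1/L$ and $x_{k_0}=-h$. With $N=N_n$ and $N'=N_{n+1}$, define the increments of
$(x_k)$ by
\[
(-1)^nv_{k_n+j}=s\Big(\frac N2-\frac{N+N'}{2N}\,j+c_n\,j(N-j)\Big),\qquad0\le j\le N .
\]
The two definitions of $v_{k_{n+1}}$ agree. Choose $c_n$ so that the right-hand sides for
$1\le j\le N$ add up to $2h$, that is,
\[
\frac{N(N-N')-(N+N')}4+c_n\,\frac{N(N^2-1)}6=\frac{2h}s .
\]
Then $c_n=\mathcal O(N^{-2})$, and $(-1)^nx_{k_n}=-h$ for all $n$. For
$k_n\le k<k_{n+1}$ we have $v_k=\mathcal O(N)$ and
$(-1)^n(v_k-v_{k+1})=s+\mathcal O(1/N)$. By \eqref{eq:slowvar},
\[
s_k:=(-1)^n(\alpha_kv_k-v_{k+1})=s+\mathcal O(1/N),
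\]
and this lies in $[s/2,1/L]$ if $k_0$ is large.

The sequence $j\mapsto(-1)^nx_{k_n+j}$ is concave. It is at least $h$ for $j=1$ and for
$j=N$, hence for all $1\le j\le N$. So $y_k:=x_k+\alpha_kv_k=x_{k+1}+(-1)^ns_k$ satisfies
$f'(y_k)=(-1)^n$. This means that $x_{k+1}=y_k-s_kf'(y_k)$ for all $k\ge k_0$. In the
middle of the $n$th arch, $f(y_k)=sN^2/8+\mathcal O(N)$, which gives the lower bound.

It remains to reach the state $x_{k_0}=-h$, $v_{k_0}=sN_0/2$ from rest. For $k<k_0$ we use
a constant step-size $s'$ and stay where $f'=-1$. Then $v_1=0$ and
$v_{k+1}=\alpha_kv_k+s'$, so
\[
v_{k_0}=s'\sum_{i=1}^{k_0-1}\ \prod_{i<j<k_0}\alpha_j .
\]
By \eqref{eq:slowvar}, for large $k_0$ we have $N_0<k_0$, and each of the last $N_0$
products is at least $1/2$. So some $s'\in\,]0,s]$ gives $v_{k_0}=sN_0/2$. Take
$x_1=-h-(v_2+\dots+v_{k_0})$. Then $y_k=x_{k+1}-s'<-h$ for $k<k_0$, as required.
\end{proof}

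\subsection{Oscillating extrapolation coefficients}

\begin{theorem}\label{thm:coef}
Let $r\in[1/2,1]$ and $\alpha>0$, with $\alpha>1$ if $r=1$. Let
$\bar\alpha_k\in\,]0,1]$ equal $1-\alpha/k^r$ for large $k$. Fix
$s_k\equiv s\in\,]0,1/L]$ and $\delta>0$. Each of the following occurs for some function
$f:\R\to\R$ satisfying \eqref{H}, some starting point, and some coefficients
$\alpha_k\in\,]0,1]$ with $t_k\asymp k^r$.
\begin{enumerate}[(i)]
\item $t_k=\bar t_k+\mathcal O(\sqrt k)$ and
$\limsup_k k^{1+\delta}(f(y_k)-\min f)=+\infty$.
\item Provided $r>1/2$: $t_k=\bar t_k+\mathcal O(k^{1/2+\delta})$ and $(y_k)$ does not
converge.
\end{enumerate}
For $r=1$, the averages in \eqref{eq:blocks} tend to $\alpha$ over suitable blocks, of
length $\mathcal O(\sqrt k)$ in (i) and $\mathcal O(k^{1/2+\delta})$ in (ii).
\end{theorem}

\begin{proof}
We postpone the damping prescribed by $\bar\alpha_k$ until the next turning point of the
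orbit.

\smallskip\noindent\emph{The function.}
Let $p>4$ and $\theta=1-2/p$. Put $(\beta,\nu)=(0,\frac12)$ for (i), and
$(\beta,\nu)=(1,\frac1{2\theta})$ for (ii). Take $p$ so large that $1/\theta<1+\delta$ and
$\nu\le r$. Note that $\nu<1$. Let $d(x)=(|x|-\beta)_+$. Choose $d_1>0$ so small that
\[
(p-1)d_1^{p-2}\le sL,\qquad4p^2(d_1^p/p)^\theta\le1 .
\]
Let $\varphi$ be the even convex $C^1$ function that equals $d(x)^p/p$ where
$d(x)\le d_1$ and is affine on the two remaining half-lines. Its derivative is
$sL$-Lipschitz. Define $f$ through the Moreau envelope
\[
sf(y)=\min_x\big\{\varphi(x)+\tfrac12(x-y)^2\big\}.
\]
The minimizer $x$ is a $1$-Lipschitz function of $y$, and $sf'(y)=y-x=\varphi'(x)$. Hence
$f$ satisfies \eqref{H}, $\min f=0$, and the algorithm reads
\begin{equation}\label{eq:implicit}
v_{k+1}=\alpha_kv_k-\varphi'(x_{k+1}),\qquad\text{with}\quad
sf(y_k)\ge\varphi(x_{k+1}).
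\end{equation}

\smallskip\noindent\emph{The coefficients.}
Start from $x_0=x_1=\beta+d_1$. Call $k$ a \emph{turning index} if $k=1$ or
$v_{k-1}v_k\le0$. This is known before $\alpha_k$ is used. At a turning index, define
$\alpha_k\in\,]0,1]$ by $\alpha_1\cdots\alpha_k=\bar\alpha_1\cdots\bar\alpha_k$. At all
other indices, set $\alpha_k=1$. Multiplying $v_k=\alpha_{k-1}v_{k-1}-\varphi'(x_k)$ by
$v_k$ shows that
\begin{equation}\label{eq:turn}
|v_k|\le|\varphi'(x_k)|\quad\text{at every turning index}.
\end{equation}

\smallskip\noindent\emph{The energy decays slowly.}
Let $E_k=\varphi(x_k)+v_k^2/2$. By \eqref{eq:implicit},
\[
E_k-E_{k+1}=\frac{1-\alpha_k^2}2v_k^2+\frac12\varphi'(x_{k+1})^2
+\big[\varphi(x_k)-\varphi(x_{k+1})+\varphi'(x_{k+1})v_{k+1}\big].
\]
The three terms are non-negative. So, between $x_k$ and $x_{k+1}$, we have
$d\le(pE_k)^{1/p}\le d_1$. On this segment $\varphi'^2\le(pE_k)^{1+\theta}$, and
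$\varphi'$ is Lipschitz with constant $(p-1)(pE_k)^\theta$. With \eqref{eq:turn} and
$v_{k+1}^2\le2E_k$, we get
\[
E_k-E_{k+1}\le2(pE_k)^{1+\theta}\le2p^2E_k^{1+\theta}.
\]
Since $2p^2E_k^\theta\le1/2$, it follows that
$E_{k+1}^{-\theta}\le E_k^{-\theta}+4p^2\le E_k^{-\theta}+E_1^{-\theta}$. Using
\eqref{eq:turn} once more, we obtain
\begin{equation}\label{eq:Elow}
E_k\ge E_1k^{-1/\theta}\ \text{ for all }k,\qquad
\varphi(x_k)\ge E_k/2\ \text{ at turning indices}.
\end{equation}

\smallskip\noindent\emph{Turning indices are frequent.}
Suppose that $J=\{i+1,\dots,i+N\}$, with $N\le i$, contains no turning index. On $J$ we
have $\alpha_k=1$, and the $v_k$ have one strict sign, say positive. Put
\[
\underline E=E_1(2i)^{-1/\theta},\qquad\rho=\underline E^{1/p},\qquad
\omega^2=\rho^{p-2}=E_1^\theta/(2i).
\]
Split $J$ into three consecutive intervals, according to whether $x_k<-\beta-\rho$,
$|x_k|\le\beta+\rho$, or $x_k>\beta+\rho$.

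On the middle interval, $\varphi(x_k)\le\underline E/2$, so $v_k^2\ge\underline E$ by
\eqref{eq:Elow}. It therefore has at most $1+2(\beta+\rho)\underline E^{-1/2}$ elements.

Write the last interval, if non-empty, as $\{l,\dots,l+M\}$. There
$\varphi'(x_k)\ge\omega^2d(x_k)$, while $d(x_k)$ increases and $v_k$ decreases. For
$0\le j\le M$,
\[
v_{l+j}>v_{l+j}-v_{l+M}\ge\omega^2(M-j)\,d(x_{l+j})\ge\omega^2(M-j)\,j\,v_{l+j}.
\]
Taking $j=\lfloor M/2\rfloor$ gives $M\le1+2/\omega$. On the first interval, with the same
notation, $d(x_k)$ decreases and $v_k$ increases. The same bound follows from
\[
v_{l+j}>v_{l+j}-v_l\ge\omega^2j\,d(x_{l+j})\ge\omega^2j\,(M-j)\,v_{l+j}.
\]
Since $\rho\underline E^{-1/2}=1/\omega$, we conclude that
$N\le5+6/\omega+2\beta\underline E^{-1/2}=\mathcal O(i^\nu)$. As $\nu<1$, the value $N=i$
is excluded for large $i$. So every large $i$ is followed by a turning index within
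$\mathcal O(i^\nu)$ iterations.

\smallskip\noindent\emph{Conclusion.}
Let $i$ be the last turning index not exceeding $k$. Then
\[
\sum_{j\le k}\log\frac{\alpha_j}{\bar\alpha_j}=-\sum_{i<j\le k}\log\bar\alpha_j
=\mathcal O(k^{\nu-r}).
\]
By \eqref{eq:compare} and \eqref{eq:tbar}, $t_k\asymp k^r$ and
$t_k=\bar t_k+\mathcal O(k^\nu)$. If $r=1$ and $i<j$ are consecutive turning indices, then
$j(1-\alpha_j)\sim\alpha(j-i)$. So the averages over the blocks $]i,j]$ tend to $\alpha$.

By \eqref{eq:implicit} and \eqref{eq:Elow}, $sf(y_{k-1})\ge\frac12E_1k^{-1/\theta}$ at
every turning index $k\ge2$. This proves (i).

In case (ii), \eqref{eq:Elow} gives $|x_k|>1$ at turning indices. Suppose that $(y_k)$
converges. Then so does $(x_k)$, and $x_k$ eventually has one sign, say positive. For
large $k$ we then have $v_k\le\alpha_{k-1}v_{k-1}$, with strict inequality at turning
indices. Hence $v_k\le0$ from some turning index on, and $v_k<0$ from the next one on.
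There are then no further turning indices, a contradiction.
\end{proof}

\subsection{The noise}

No weaker condition on the variances alone can replace \eqref{KK2}.

\begin{proposition}
Assume \eqref{H} and \eqref{K0}, with $\cH\ne\{0\}$. Let $(A_k)$ be a weight, and let
$\bar\sigma_k\ge0$ be numbers with $\sum s_k^2A_{k+1}\bar\sigma_k^2=+\infty$. There are
independent centred errors with $\sigma_k=\bar\sigma_k$ for which the conclusion of
Theorem~\ref{thm:main}(i) fails almost surely.
\end{proposition}

\begin{proof}
Put $q_k=s_k^2A_{k+1}\bar\sigma_k^2$ and $M_k=1+q_1+\dots+q_k$. Let $e_k$ be symmetric,
with $s_k^2A_{k+1}\norm{e_k}^2$ equal to $M_k$ with probability $q_k/M_k$, and to $0$
otherwise. Since $\sum q_k/M_k=+\infty$, the second Borel--Cantelli lemma shows that
$s_k^2A_{k+1}\norm{e_k}^2$ is a.s.\ unbounded. But $s_ke_k=u_k-v_{k+1}-s_kg_k$, so the
estimates in (i) and \eqref{eq:u} would make it bounded.
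\end{proof}

\section{Conclusion, perspectives}

Thanks to its Hessian driven damping, the Ravine method needs the inequality \eqref{K1+}
and the monotonicity of the step-sizes only up to relative deviations $o(t_k^{-1/2})$, and
this order is optimal. The same holds for Nesterov's method, whose iterates are the $w_k$.
We have not determined the best constant for deviations of size $c\,t_k^{-1/2}$. Nor have
we shown that square summability of the deviations is necessary in the critical case.

\appendix
\section{Auxiliary lemmas}

\begin{lemma}[{\cite[Theorem 2.1.5]{N04}}]\label{lem:coco}
If $f$ is convex with an $L$-Lipschitz gradient, then for all $x,y\in\cH$,
\[
\frac1{2L}\norm{\nabla f(x)-\nabla f(y)}^2\le f(x)-f(y)-\dotp{\nabla f(y)}{x-y}
\le\frac L2\norm{x-y}^2 .
\]
\end{lemma}

The next lemma is classical. We include its proof because only conditional second moments
are assumed.

\begin{lemma}\label{lem:mart}
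Let $X_k$ be $\cF_{k+1}$-measurable, with values in a separable Hilbert space. Suppose that
$q_k=\E[\norm{X_k}^2\mid\cF_k]<+\infty$ and $\E[X_k\mid\cF_k]=0$ a.s., and put
$Q_n=\sum_{k\le n}q_k$. Almost surely, the following holds. If $(Q_n)$ is bounded, then
$\sum X_k$ and $\sum\norm{X_k}^2$ converge. Otherwise,
$\norm{\sum_{k\le n}X_k}=o(Q_n)$.
\end{lemma}

\begin{proof}
The variables $Y_k=X_k/(1+Q_k)$ are martingale differences, and
$\sum\E\norm{Y_k}^2=\E\sum q_k/(1+Q_k)^2\le1$. Hence $\sum\norm{Y_k}^2<+\infty$ a.s., and
$\sum Y_k$ converges a.s.\ as an $L^2$-bounded martingale. Conclude by Abel's test in the
first case and by Kronecker's lemma in the second.
\end{proof}

\end{document}
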